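# How Much Can One Sketch Precondition an Eigensolver? Exact Rates for Linear Sketches of a Spiked Wigner Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch-and-precondition eigensolver takes one sketch of a matrix and uses it to speed up an iteration on the full matrix. We determine the best possible speed-up on the spiked Wigner matrix $uu^\top+\sigma W$, $0<\sigma<1$, with $u$ given as a warm start. For every oblivious linear sketch that keeps a fraction $\alpha$ of the degrees of freedom, with $\alpha$ bounded away from $1$, the optimal convergence factor $\rho$ in high dimension solves an explicit eigenvalue problem. A momentum variant of the EPSI iteration of Xu and Lu attains $\rho$ with one matrix–vector product per round. No randomized method does better, down to error $e^{-cn}$, even with $cn^2$ further adaptive linear measurements. The smallest possible value of $\rho^2$ is $(1-\alpha)\sigma^2/(1-\alpha\sigma^2)$, so a sketch of fraction $\alpha$ saves at most a fraction $\alpha$ of the rounds, to leading order. On this ensemble, block-diagonal sketches with equal blocks are asymptotically the best, and for $\alpha\le1/2$ the Nyström sketch is asymptotically the worst. For spectra with $\lambda_j\le j^{-p}\lambda_1$, a method using $2\ell$ products in at most $c_p\ell/\log\ell$ rounds cannot have a worst-case factor of smaller order than $\ell^{-p}$.

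## 1 Introduction

Sketch-and-precondition methods use a compressed copy of a matrix to accelerate an iteration without limiting its final accuracy. Xu and Lu [XL25] brought this design to low-rank approximation with *Error-Powered Sketched Inverse Iteration* (EPSI). Given $A-3\eta I\preceq\hat A\preceq A-\eta I$, they obtain a local convergence factor of about $3\eta/(\lambda_1-\lambda_2)$. They build $\hat A$ from a Nyström sketch and present the gain as at least linear in the sketch size.

Their analysis concerns one iteration and measures a sketch only through $\eta$. Another sketch, or a better use of the same one, might do much more. This leads to our question.

> *Given a linear sketch of a matrix, what is the fastest rate at which any method can then converge to the top eigenvector?*

We answer it for the ensemble
$$A=uu^\top+\sigma W,\qquad 0<\sigma<1,\tag{1}$$
where $u$ is a uniformly random unit vector and $W$ is an independent GOE matrix. A sketch splits $W$ into a revealed part $B$ and a hidden part $E$. The optimal factor $\rho$ per round is given by
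$$\boxed{\ \rho^2=\max_{Y=Y^\top\ne0}\ \frac{\sigma^2\,\mathbb E\operatorname{tr}(YEYE)}{\operatorname{tr}(Y^2)-\sigma^2\,\mathbb E\operatorname{tr}(YBYB)}\ }\tag{2}$$
Without a sketch, $\rho$ tends to the Lanczos rate $\sigma$. To compare sketches, define $\phi$ by
$$\frac{\rho^2}{1-\rho^2}=\phi\,\frac{\sigma^2}{1-\sigma^2}.\tag{3}$$

| Sketch of fraction $\alpha$ | $\phi$ as $n\to\infty$ | Rank among sketches of that size |
|---|---|---|
| Any sketch with $o(n^2)$ measurements | $1$ | all equivalent to no sketch |
| Equal diagonal blocks | $1-\alpha$ | best |
| Column sketch $A\Omega$ (Nyström) | $(1-\sigma^2)\sqrt{1-\alpha}+\sigma^2(1-\alpha)$ | worst, if $\alpha\le1/2$ |

*Table 1: The value of a sketch on the ensemble (1). Smaller $\phi$ means faster convergence.*

The closest lower bound is due to Kacham and Woodruff [KW23]. They show that finding a planted spike with $k$ general linear measurements per round takes $\Omega(\log(n^2/k)/\log\log n)$ rounds. That bound concerns constant accuracy, and it is vacuous once a round may read a constant fraction of the matrix. Our bound covers high accuracy, allows an initial sketch of constant fraction, and has the exact exponent for each sketch.

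### 1.1 Contribution

In the first three items, $\sigma$ is fixed, $\alpha$ is bounded away from $1$, and $n$ is large.

- **A lower bound for all methods.** On (1), after any oblivious linear sketch, $T$ rounds with $cn^2$ adaptive linear measurements in total leave an error of at least $c((1-\epsilon)\rho)^{T+1}$. This holds with probability $1-\epsilon$, for $T$ up to a small multiple of $n$ (Theorem 2.6).
- **A matching iteration.** Given $u$ and $\sigma$, EPSI with a matrix-valued shift and momentum has error at most $C((1+\epsilon)\rho)^{T+1}$ after $T$ products, with high probability (Theorem 2.3).
- **The best and worst sketches.** We prove Table 1 (Theorem 3.1). In particular, halving the number of rounds requires a sketch of about half the matrix or more (Corollary 3.2).
- **The limit of improvement with sketch size.** For spectra decaying like $j^{-p}$, methods with $2\ell$ products and at most $c_p\ell/\log\ell$ rounds have worst-case factor $\Omega(\ell^{-p})$ (Corollary 3.3). In this range the factor in [XL25] has the optimal order for $p>1$, and linear improvement is impossible for $p<1$.

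### 1.2 Preliminary

**The model.** Let $\mathcal S_n$ be the real symmetric matrices with the Frobenius inner product, and let $N=n(n+1)/2$. For an orthonormal basis $(H_a)$ of $\mathcal S_n$ and independent standard Gaussians $g_a$, put $W=\sqrt{2/n}\sum_ag_aH_a$. Let $\lambda_1$ be the top eigenvalue of (1), and let $v$ be its unit eigenvector with $u^\top v\ge0$.

A *linear sketch* is a subspace $\mathcal L\subset\mathcal S_n$ chosen independently of $(u,W)$. Its *fraction* is $\alpha=\dim\mathcal L/N$. A *$T$-round method* receives $\sigma$, $u$ and the projection $\Pi_{\mathcal L}A$. In each round it chooses a batch of matrices $H$, based on everything seen so far, and receives the numbers $\langle H,A\rangle$. It then outputs a unit vector $\hat v$.

A matrix–vector product counts as $n$ measurements, and computation is free. We condition on the method's random seed, so $\mathcal L$ is deterministic. Adding a known multiple of $I$ to make $A$ positive semidefinite (psd) changes nothing.

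**Lower bounds for matrix–vector methods.** Simchowitz, El Alaoui and Recht [SER18] used the spiked Wigner model to bound the cost of finding $u$ from a cold start. Recent work determines the high-accuracy cost of linear systems up to constant factors [DEM26, Sha26, CEM+26]. These results charge for every product, so they do not bound the number of rounds that follow a large free sketch.

**Optimal first-order methods.** Lacotte and Pilanci [LP20] found exact rates for least squares with Gaussian and Hadamard sketches, within a class of preconditioned first-order methods. Celentano, Montanari and Wu [CMW20] proved that message passing is optimal among general first-order methods for certain Gaussian estimation problems. Our momentum term is an Onsager correction of the kind used in message passing. The Gaussian conditioning we use is standard there [BM11] and in query lower bounds.

**Random matrix facts.** We use Gaussian concentration, the Gaussian Poincaré inequality, integration by parts, the semicircle law, and $\mathbb E\|W\|\to2$. We also use that $\lambda_1\to\lambda_*:=1+\sigma^2$ in probability [BGN11], and the following theorem [BBvH23, Theorem 2.1].

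> Let $X=A_0+\sum_ag_aA_a$ with Hermitian $d\times d$ coefficients, and let $X_{\rm free}=A_0\otimes1+\sum_aA_a\otimes s_a$ for a free semicircular family $(s_a)$. Put $\nu_1^2=\|\sum_aA_a^2\|$ and $\nu_2^2=\|\operatorname{Cov}(X)\|$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within distance $C_0(\sqrt{\nu_1\nu_2}\,(\log d)^{3/4}+\nu_2t)$ of the spectrum of $X_{\rm free}$. Here $C_0$ is universal.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a subspace $\mathcal K\subset\mathcal S_n$ with orthonormal basis $(H_a)$, define
$$\Phi_{\mathcal K}(X)=\frac2n\sum_aH_aXH_a .$$
This map is self-adjoint and preserves the psd cone. It satisfies
$$\Phi_{\mathcal K}(X)+\Phi_{\mathcal K^\perp}(X)=\Phi(X):=\frac{\operatorname{tr}(X)I+X^\top}{n},\qquad \operatorname{tr}\Phi_{\mathcal K}(I)=\frac{2\dim\mathcal K}{n}.$$
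Cauchy–Schwarz gives
$$\|\Phi_{\mathcal K}(X)\|\le\frac2n\|X\|_1,\qquad |p^\top\Phi_{\mathcal K}(X)q|\le\|X\|\,\big(p^\top\Phi_{\mathcal K}(I)p\big)^{1/2}\big(q^\top\Phi_{\mathcal K}(I)q\big)^{1/2}.\tag{4}$$
For the first bound, reduce to rank-one $X$ and use $\sum_a(p^\top H_aq)^2\le\|p\|^2\|q\|^2$.

We write $B=\Pi_{\mathcal L}W$, $E=W-B$, $\Phi_B=\Phi_{\mathcal L}$ and $\Phi_E=\Phi_{\mathcal L^\perp}$. Then $\mathbb E\operatorname{tr}(YEYE)=\langle Y,\Phi_E(Y)\rangle$, and likewise for $B$. Finally, set
$$D=\Phi_E(I)=\mathbb E[E^2],\qquad K=\lambda_*I-\sigma B-\sigma^2D,\qquad \bar\sigma^2=(1+1/n)\sigma^2 .$$
We always take $n$ large enough that $\bar\sigma<1$.

## 2 The Optimal Rate of a Sketch

Both bounds rest on the maximizer in (2).

**Lemma 2.1 (Perron matrix).** *If $\alpha<1$, the maximum in (2) is attained at a matrix $Y_*$ with $\operatorname{tr}Y_*=n$ and*
$$\sigma^2\Phi_E(Y_*)=\rho^2\big(Y_*-\sigma^2\Phi_B(Y_*)\big),\qquad \sigma^2I\preceq Y_*\preceq\frac{2}{1-\alpha}I.\tag{5}$$
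*Moreover,*
$$\frac{(1-\alpha)\sigma^2}{1-\alpha\sigma^2}\le\rho^2\le\bar\sigma^2.\tag{6}$$

*Proof.* Replacing $Y=Y_+-Y_-$ by $Y_++Y_-$ does not decrease $\langle Y,\Phi_{\mathcal K}(Y)\rangle$, because $\langle Y_+,\Phi_{\mathcal K}(Y_-)\rangle\ge0$. For psd $Y$ with $\|Y\|_F=1$, the numbers $\langle Y,\Phi_E(Y)\rangle$ and $\langle Y,\Phi_B(Y)\rangle$ are nonnegative and sum to at most $1+1/n$. Hence the denominator in (2) is positive, a psd maximizer exists, and $\rho\le\bar\sigma$. Testing $Y=I$ gives the lower bound in (6).

The equation in (5) is the first-order condition. It reads $Y_*=\sigma^2(\Phi_B+\rho^{-2}\Phi_E)(Y_*)$, so
$$\sigma^2\Phi(Y_*)\preceq Y_*\preceq\sigma^2\rho^{-2}\Phi(Y_*).$$
Now use $I\preceq\Phi(Y_*)\preceq2I$ and (6). ∎

### 2.1 Convergence Analysis of EPSI with Momentum

The sketch and $u$ determine $\hat A=uu^\top+\sigma B$, whose error is $A-\hat A=\sigma E$. Like EPSI, our iteration applies a sketched inverse to this error.

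> **Algorithm: EPSI with momentum.** Fix a small $\tau>0$. Start from $y_{-1}=y_0=0$ and set
> $$y_{t+1}=K^{-1}\Big(u+\underbrace{(A-\hat A)y_t}_{\text{sketch error}}-\underbrace{\sigma^2Dy_{t-1}}_{\text{momentum}}-\mu_ty_t\Big).$$
> Here $\mu_t$ is $y_t^\top Ay_t/\|y_t\|^2-\lambda_*$ clipped to $[-\tau,\tau]$, and $\mu_t=0$ if $y_t=0$.

Computing $y_{T+1}$ takes $T$ products with $A$. In this subsection we fix $\sigma,\alpha_0,\epsilon\in(0,1)$. Constants depend only on these, and all statements are uniform over sketches with $\alpha\le\alpha_0$.

**Proof Sketch.** The error follows a linear recurrence with symbol
$$Q(w)=K-w\sigma E+w^2\sigma^2D,$$
plus a small term from the Rayleigh quotient. In the free model, $Q(w)$ splits into two factors, and $Y_*$ certifies that both are invertible for $|w|<1/\rho$. Factorizations through creation operators of this kind go back to Lehner [Leh99].

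**Lemma 2.2 (Stability).** *Let $r_0=1/((1+\epsilon)\rho)$. With probability $1-o(1)$, we have $\|B\|,\|E\|\le3$ and $\|Q(w)^{-1}\|\le C$ for all complex $|w|\le r_0$.*

*Proof.* The bounds on $B$ and $E$ follow from Jensen's inequality, $\mathbb E\|W\|\to2$ and concentration.

Let $\Gamma=\sigma^2(\Phi_B+r_0^2\Phi_E)$. By (5),
$$Y_*-\Gamma(Y_*)=\sigma^2(\rho^{-2}-r_0^2)\Phi_E(Y_*)\succeq\epsilon\sigma^4r_0^2D .$$
Also $I-\Gamma(I)\succeq(1-\bar\sigma^2)I-\sigma^2r_0^2D$. So $\tilde Y=Y_*+\epsilon\sigma^2I$ satisfies $\Gamma(\tilde Y)\preceq(1-c)\tilde Y$.

Choose the basis $(H_a)$ so that each element lies in $\mathcal L$ or $\mathcal L^\perp$. Realize $s_a=V_a+V_a^*$ by creation operators on the full Fock space, so that $V_a^*V_b=\delta_{ab}$. Put
$$L_w=\sqrt{2/n}\Big(\sum_{H_a\in\mathcal L}H_a\otimes V_a+w\sum_{H_a\in\mathcal L^\perp}H_a\otimes V_a\Big).$$
For $|w|\le r_0$,
$$\sigma^2L_w^*(\tilde Y\otimes1)L_w=\sigma^2(\Phi_B+|w|^2\Phi_E)(\tilde Y)\otimes1\preceq(1-c)\tilde Y\otimes1 .$$
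Since $\tilde Y$ has bounded condition number, $\|(I-\sigma L_w)^{-1}\|\le C$.

Next, $L_{\bar w}^*L_w=(\Phi_B(I)+w^2D)\otimes1$ and $\Phi_B(I)=(1+1/n)I-D$. Hence the free model of $Q(w)$ is
$$Q_{\rm free}(w)=(I-\sigma L_{\bar w}^*)(I-\sigma L_w)-\frac{\sigma^2}{n}I,$$
and it has a bounded inverse.

Apply [BBvH23] to the Hermitian dilation of $Q(w)$, for which $\nu_1\le C$ and $\nu_2\le C/\sqrt n$. For each fixed $w$, the least singular value of $Q(w)$ is at least $c$ with probability $1-o(1)$. On $\{\|E\|\le3\}$, $Q$ is $C$-Lipschitz on the disk, so a net of bounded size finishes the proof. ∎

**Theorem 2.3 (Convergence rate).** *Fix $\sigma,\alpha_0,\epsilon\in(0,1)$. There are $\tau,C>0$ such that the following holds on (1) for every sketch with $\alpha\le\alpha_0$. With probability $1-o(1)$, the matrix $K$ is invertible and*
$$\sin\angle(y_{T+1},v)\le C\big((1+\epsilon)\rho\big)^{T+1}\qquad\text{for all }T\ge0.$$

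*Proof.* Take $\tau\le(1-\sigma)^2/4$ and put $\mu_*=\lambda_1-\lambda_*$. With probability $1-o(1)$, the conclusion of Lemma 2.2 holds, $\|W\|\le2+\tau$, and $|\mu_*|\le\tau$. In particular $K=Q(0)$ is invertible.

The vector $y_*=(\lambda_1I-\sigma W)^{-1}u$ equals $v/(u^\top v)$, and $1\le\|y_*\|\le C$. It satisfies $Ky_*=u+\sigma Ey_*-\sigma^2Dy_*-\mu_*y_*$. Hence $d_t=y_t-y_*$ obeys
$$Kd_{t+1}-\sigma Ed_t+\sigma^2Dd_{t-1}=f_t:=-\mu_td_t-(\mu_t-\mu_*)y_* .$$
The Rayleigh quotient has quadratic error, so
$$|\mu_t-\mu_*|\le\min\{2\tau,C\|d_t\|^2\}\le C\sqrt\tau\,\|d_t\|.$$
Thus $\|f_t\|\le C\sqrt\tau\|d_t\|$, with $C$ independent of $\tau$.

As formal power series,
$$Q(w)\sum_{t\ge0}d_{t+1}w^t=\sum_{t\ge0}f_tw^t+\sigma Ed_0-\sigma^2D(d_{-1}+wd_0).$$
By Cauchy's estimate, the $k$th coefficient of $Q(w)^{-1}$ has norm at most $Cr_0^{-k}$. Therefore
$$\|d_{t+1}\|\le Cr_0^{-t}+C\sqrt\tau\sum_{k=0}^tr_0^{-k}\|d_{t-k}\|.$$
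For small $\tau$, induction gives $\|d_t\|\le C'((1+\epsilon)/r_0)^t=C'((1+\epsilon)^2\rho)^t$. Since $\sin\angle(y_t,v)\le\|d_t\|$, replacing $\epsilon$ by $\epsilon/3$ proves the theorem. ∎

### 2.2 Lower Bound for All Methods

**Proof Sketch.** We track the error $e_t$ of the posterior mean of $v$ after $t$ rounds. In each round we give the method one free product with its current posterior mean. The hidden part of the matrix then acts on $v$ only through $e_{t-1}$. This makes all approximation errors *relative*, which lets the argument reach exponentially small accuracy. Integration by parts gives
$$e_t^\top\big(Y-\sigma^2\Phi_B(Y)\big)e_t\approx\sigma^2e_{t-1}^\top\Phi_E(Y)e_{t-1},$$
whatever else the method measures. For $Y=Y_*$, this says that a fixed quadratic form of the error shrinks by $\rho^2$ per round.

**Constants.** Choose $\kappa\ge2$ with $\sigma,\alpha\le1-1/\kappa$ and $\kappa^{-1}I\preceq Y_*\preceq\kappa I$. Here and in the appendix, $C$ depends only on $\kappa$. We take $\delta$ small in terms of $(\kappa,\epsilon)$, and then $n$ large.

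An event is *rare* if its probability is at most $e^{-c_1n}$ for some $c_1=c_1(\kappa,\delta)>0$. The letter $\zeta$ denotes a nonnegative random variable with mean at most $e^{-c_1n}$. Both $\zeta$ and $c_1$ may change between occurrences. Every quantity we integrate has second moment polynomial in $n$. By Cauchy–Schwarz, altering it on a rare event changes a conditional expectation by at most $\zeta$.

**Truncation.** Let
$$\mathcal G=\{\|W\|<2+\delta,\ |\lambda_1-\lambda_*|<\delta\}.$$
Its complement is rare by concentration. This is uniform in $\sigma\le1-1/\kappa$, because $\mathbb E\lambda_1$ is uniformly Lipschitz in $\sigma$.

Let $\chi\in[0,1]$ be a $(C/\delta)$-Lipschitz function of $W$ that equals $1$ on $\mathcal G$ and vanishes outside the same set with $2\delta$ in place of $\delta$. On its support, both $\lambda_1-\lambda_2$ and $(u^\top v)^2=\lambda_1-\sigma v^\top Wv$ are at least $(1-\sigma)^2-4\delta$. So $x=\chi v$ is a $(C/\delta)$-Lipschitz function of $W$.

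On $\mathcal G$, the derivatives with respect to $W$ in direction $H$ are
$$\partial_Hx=\sigma GHx,\qquad\partial_H\lambda_1=\sigma x^\top Hx,\qquad\text{where }G=(\lambda_1I-A)^\dagger,\quad\|G\|\le C.\tag{7}$$
Set $G=0$ off $\mathcal G$.

**Conditioning.** Let $\mathcal F_t$ be the information after round $t$, with $\mathcal F_0$ generated by $u$ and $B$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on $\mathcal F_t$. Define
$$x_t=\mathbb E_tx,\qquad e_t=x-x_t,\qquad e_{-1}=x,\qquad \Sigma_t=\mathbb E_t[e_te_t^\top],\qquad s_t=\mathbb E_t\|e_{t-1}\|^2 .$$
In round $t\ge1$ we also reveal $Wx_{t-1}$ and include it in $\mathcal F_t$. Assume that $T\le n$ and that at most $\delta^2n^2$ measurements follow the sketch, including these free ones.

Let $\mathcal L_t$ be the span of $\mathcal L$ and all measurements through round $t$. For $t\geq1$ it is $\mathcal F_{t-1}$-measurable. Orthogonal components of an isotropic Gaussian are independent. By induction on the rounds, given $\mathcal F_t$, the matrix $W_t=\Pi_{\mathcal L_t}W$ is known and $W-W_t$ is a fresh GOE matrix projected onto $\mathcal L_t^\perp$. The free product gives
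$$Hx=He_{t-1}\qquad\text{for all }H\in\mathcal L_t^\perp.\tag{8}$$
Finally, put $\Psi_t=\Phi_{\mathcal L_t\cap\mathcal L^\perp}$ and $\psi_t=\mathbb E_t[e_{t-1}^\top\Psi_t(I)e_{t-1}]$. Then $\psi_0=0$, $\psi_t\le2s_t$ and $\operatorname{tr}\Psi_t(I)\le2\delta^2n$.

**Lemma 2.4 (The posterior is spread out).** *Let $h$ be either $\lambda_1$ or an $\mathcal F_t$-measurable $C$-Lipschitz function evaluated at $x$. Then*
$$\operatorname{Var}_th\le C\sigma^2s_t/n+\zeta .$$
*In particular, $\|\Sigma_t\|\le C\sigma^2s_t/n+\zeta$ and $\mathbb E_t\|e_t\|^2\le C\sigma^2s_t+\zeta$.*

*Proof.* By (7), (8) and $\|e_{t-1}\|\le2$, on $\mathcal G$ the gradient of $h$ along $\mathcal L_t^\perp$ has norm at most $C\sigma\|e_{t-1}\|$. Elsewhere it has norm at most $C/\delta$. Apply the Poincaré inequality with variance $2/n$. The resulting $\zeta$ does not depend on $h$, so taking $h$ linear bounds $\Sigma_t$. ∎

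**Lemma 2.5 (One round).** *Let $Y\in\mathcal S_n$ be deterministic with $\|Y\|\le\kappa$, and let $Y'=Y-\sigma^2\Phi_B(Y)$. For $0\le t\le T$,*
$$\Big|\mathbb E_t[e_t^\top Y'e_t]-\sigma^2\mathbb E_t[e_{t-1}^\top\Phi_E(Y)e_{t-1}]\Big|\le C\sigma^2\big(\delta s_t+\sqrt{s_t\psi_t}\big)+\zeta .$$

The proof is in Appendix A.

**Theorem 2.6 (Lower bound).** *Fix $\sigma,\alpha_0,\epsilon\in(0,1)$. There is $c>0$ such that the following holds on (1) for all $n\ge1/c$. Take any sketch with $\alpha\le\alpha_0$ and any $T$-round method that makes at most $cn^2$ further measurements, where $(T+1)\log(2/\rho)\le cn$. Then, with probability at least $1-\epsilon$,*
$$\sin\angle(\hat v,v)\ge c\,\big((1-\epsilon)\rho\big)^{T+1}.$$
*For the empty sketch, one constant $c=c(\epsilon)$ works for all $\sigma\le1/2$.*

*Proof.* Assume $\epsilon\le1/2$. By Lemma 2.1, $\kappa$ can be chosen in terms of $\sigma$ and $\alpha_0$. For the empty sketch and $\sigma\le1/2$, take $Y_*=I$ and $\kappa=2$. So it suffices to find $c$ in terms of $(\kappa,\epsilon)$. For small $c$ we have $cn^2+Tn\le\delta^2n^2$, as assumed above.

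*Step 1: a recursion along the sample path.* For $h=\|P^{1/2}(x-y)\|$ with $\mathcal F_t$-measurable $y$ and $0\preceq P\preceq CI$, Lemma 2.4 and Chebyshev's inequality give
$$\big|h-(\mathbb E_th^2)^{1/2}\big|\le\delta\sigma\sqrt{s_t}+\zeta,\tag{9}$$
except with probability $C/(n\delta^2)$. We use (9) a bounded number of times for each $t$. If $c$ is small, then with probability at least $1-\epsilon/2$ all these uses are valid, $\mathcal G$ holds, and every $\zeta$ below is at most $e^{-c_2n}$. The last claim follows from Markov's inequality, with $c_2=c_2(\kappa,\delta)$. We work on this event.

Apply (9) to $\|e_{t-1}\|$ and $\|e_t\|$. With Lemma 2.4 this gives
$$s_t\le2\|e_{t-1}\|^2+\zeta,\qquad\|e_t\|^2\le C\sigma^2s_t+\zeta.\tag{10}$$
Hence $s_t\le C\sigma^2s_{t-1}+\zeta$ for $t\ge1$.

The matrix $\Psi_t(I)$ is known at time $t-1$, so we can apply (9) to $\|\Psi_t(I)^{1/2}e_{t-1}\|$ at both times $t$ and $t-1$. This gives
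$$\sqrt{\psi_t}\le\big(\operatorname{tr}[\Psi_t(I)\Sigma_{t-1}]\big)^{1/2}+\delta\sigma\big(\sqrt{s_{t-1}}+\sqrt{s_t}\big)+\zeta\le C\delta\sigma\sqrt{s_{t-1}}+\zeta .$$

For $Y\in\{Y_*,I\}$, both $Y'$ and $\Phi_E(Y)$ are psd. So (9) removes the two conditional expectations in Lemma 2.5 at a cost of $C\delta\sigma^2s_t+\zeta$. We obtain
$$\big|e_t^\top Y'e_t-\sigma^2e_{t-1}^\top\Phi_E(Y)e_{t-1}\big|\le\begin{cases}C\delta\sigma^4\|e_{t-2}\|^2+\zeta,&t\ge1,\\ C\delta\sigma^2+\zeta,&t=0.\end{cases}\tag{11}$$

*Step 2: solving the recursion.* Let $X=\Phi_E(Y_*)$ and $\theta=\rho^2/\sigma^2\in[1/\kappa,2]$. Define
$$a_t=\sigma^{-2t-2}e_t^\top Xe_t,\qquad b_t=\sigma^{-2t-2}\|e_t\|^2\quad(t\ge-1),\qquad b_{-2}=1 .$$
For $Y=Y_*$ we have $Y'=X/\theta$ by (5). For $Y=I$ we have $Y'\succeq I/(2\kappa)$ and $\Phi_E(I)\preceq\kappa X$. With $\zeta_t=\sigma^{-2t-2}\zeta$ and some $C_1=C_1(\kappa)\ge1$, (11) yields
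$$a_t\ge\theta\,(a_{t-1}-C_1\delta b_{t-2}-\zeta_t),\qquad b_t\le C_1(a_{t-1}+\delta b_{t-2}+\zeta_t).\tag{12}$$

Up to sign, $v$ is uniform on the sphere. Also $\operatorname{tr}X\ge n/\kappa^2$ and $\|X\|\le2\kappa$. So $a_{-1}=v^\top Xv\ge1/(2\kappa^2)$, except with probability $C/n\le\epsilon/2$.

Put $M=\max\{4\kappa C_1,2\kappa^2\}$, and take $\delta$ with $\delta(2\kappa MC_1+1)\le\epsilon$. We claim that for $-1\le t\le T$,
$$a_t\ge\frac{((1-\epsilon)\theta)^{t+1}}{2\kappa^2},\qquad b_t\le Ma_t,\qquad b_{t-1}\le2\kappa Ma_t.\tag{13}$$
This holds at $t=-1$. Assume it at $t-1$. The restriction on $T$ gives $\sigma^{2t+2}a_{t-1}\ge e^{-Ccn}$, so $\zeta_t\le\delta a_{t-1}$ for small $c$. Then (12) gives
$$a_t\ge(1-\epsilon)\theta a_{t-1}\ge a_{t-1}/(2\kappa),\qquad b_t\le2C_1a_{t-1}.$$
These imply (13) at $t$.

*Step 3: the output.* By (10) and (13),
$$\|e_T\|^2\ge C^{-1}\big((1-\epsilon)\rho^2\big)^{T+1},\qquad\sigma^2s_T\le C\|e_T\|^2.$$
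The posterior mean minimizes the conditional mean squared error. Applying (9) to $\|x\pm\hat v\|$ and to $\|e_T\|$ therefore gives
$$\|v\pm\hat v\|\ge\|e_T\|-2\delta\sigma\sqrt{s_T}-\zeta\ge\|e_T\|/2 .$$
Finally, $\sin\angle(\hat v,v)\ge\min_\pm\|v\pm\hat v\|/\sqrt2$. ∎

**Remark.** Together, Theorems 2.3 and 2.6 show that one product per round attains the same rate as arbitrary adaptive measurements with total budget $o(n^2)$. The lower bound also applies to rank-$k$ eigenspaces. Append $k-1$ large known eigenvalues, and take a unit vector in the estimated space that is orthogonal to their eigenvectors.

## 3 Consequences for Sketch-and-Precondition

Call a sketch *balanced* if $D$ is a multiple of $I$. An example is the sketch that reads equal-sized diagonal blocks, as in a block version of Davidson's preconditioner. A *column sketch* reveals $A\Omega$ for an $n\times\ell$ matrix $\Omega$ of full rank. This is the information used by the Nyström approximation.

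**Theorem 3.1 (Best and worst sketches).** *Fix $\sigma\in(0,1)$, let $n\to\infty$, and define $\phi$ by (3).*

1. *Every sketch has $\phi\ge1-\alpha$. Balanced sketches have $\phi=1-\alpha+o(1)$.*
2. *Column sketches have $\phi=\phi_{\rm col}+o(1)$, where $\phi_{\rm col}=(1-\sigma^2)\sqrt{1-\alpha}+\sigma^2(1-\alpha)$.*
3. *Every sketch with $\alpha\le1/2$ has $\phi\le\phi_{\rm col}+o(1)$.*

*Proof.* (1) The inequality is (6). Since $\operatorname{tr}(YHYH)\le\operatorname{tr}(Y^2H^2)$, we have $\langle Y,\Phi_{\mathcal K}(Y)\rangle\le\operatorname{tr}(Y^2\Phi_{\mathcal K}(I))$. So for a balanced sketch $Y=I$ maximizes (2), and $\rho^2=(1-\alpha)\bar\sigma^2/(1-\alpha\bar\sigma^2)$.

For the other parts, put $\beta=\sqrt{1-\alpha}$ and $\gamma=\sigma^2/(1-\sigma^2)$. Using $\Phi_B=\Phi-\Phi_E$ in (2) gives
$$\frac{\phi}{1-\sigma^2}=\max_Y\frac{\langle Y,\Phi_E(Y)\rangle}{\|Y\|_F^2-\sigma^2(\operatorname{tr}Y)^2/n}+O(1/n).\tag{14}$$

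(2) Let $P$ project onto the orthogonal complement of the range of $\Omega$. Then $E=PWP$ and $\operatorname{tr}P/n=\beta+o(1)$. The numerator in (14) is $\langle P,Y\rangle^2/n+O(\|Y\|_F^2/n)$. By Cauchy–Schwarz in the inner product defined by the denominator, the maximum is
$$\frac1n\Big(\|P\|_F^2+\gamma\frac{(\operatorname{tr}P)^2}{n}\Big)+o(1)=\beta+\gamma\beta^2+o(1).$$

(3) Let $y$ be the vector of eigenvalues of $Y$. The map $H\mapsto YHY$ on $\mathcal S_n$ has eigenvalues $y_iy_j$ for $i\le j$. By Ky Fan's principle, $\langle Y,\Phi_E(Y)\rangle$ is at most $2/n$ times the sum of the largest $(1-\alpha)N$ of them. The selected pairs with $i<j$ form a graph. If $S$ is its adjacency matrix divided by $n$, then
$$\langle Y,\Phi_E(Y)\rangle\le y^\top Sy+2\|y\|^2/n .$$
With $J=\mathbf 1\mathbf 1^\top/n$, the denominator in (14) is $y^\top(I+\gamma J)^{-1}y$. Up to $O(1/n)$, the ratio is therefore at most
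$$\big\|(I+\gamma J)^{1/2}S(I+\gamma J)^{1/2}\big\|_F=\big(w_1+2\gamma w_2+\gamma^2w_1^2\big)^{1/2}.$$
Here $w_1=n^{-2}\sum_i\deg(i)=\beta^2+o(1)$ and $w_2=n^{-3}\sum_i\deg(i)^2$.

Ahlswede and Katona [AK78] proved that, for given numbers of vertices and edges, $\sum_i\deg(i)^2$ is maximized by a quasi-clique or by the complement of one. A quasi-clique is a clique plus one partially joined vertex, with all other vertices isolated. Hence
$$w_2\le\max\big\{w_1^{3/2},\ (1-w_1)^{3/2}+2w_1-1\big\}+o(1).$$
The first expression minus the second is concave on $[1/2,1]$ and vanishes at both ends. So $w_2\le\beta^3+o(1)$, and the ratio is at most $\beta+\gamma\beta^2+o(1)$. ∎

Without a sketch, Theorem 2.3 reaches error $\xi$ in about $\log(1/\xi)/\log(1/\sigma)$ rounds.

**Corollary 3.2 (A fraction $\alpha$ saves at most a fraction $\alpha$).** *Fix $\sigma,\alpha_0,\epsilon\in(0,1)$. There are $c,C>0$ such that the following holds on (1) for $e^{-cn}\le\xi<1$. Suppose a method uses a sketch of fraction $\alpha\le\alpha_0$ and at most $cn^2$ further measurements, and reaches $\sin\angle(\hat v,v)\le\xi$ with probability greater than $\epsilon$. Then*
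$$T\ge(1-\alpha-\epsilon)\frac{\log(1/\xi)}{\log(1/\sigma)}-C .$$

*Proof.* By (6) and Bernoulli's inequality,
$$\rho^{-2}\le1+\frac{\sigma^{-2}-1}{1-\alpha}\le\sigma^{-2/(1-\alpha)}.$$
If $T$ violates the claim, it lies in the range of Theorem 2.6 once $c$ is small and $C$ is large. That theorem, applied with a smaller $\epsilon$, gives an error above $\xi$ with probability at least $1-\epsilon$. ∎

The ensemble (1) has a flat spectrum, while Nyström sketches are designed for decaying ones. The uniformity in $\sigma$ in Theorem 2.6 gives a lower bound for that case too.

**Corollary 3.3 (Decaying spectra).** *For each $p>0$ there is $c_p>0$ with the following property. Let $\ell\ge2$, $n\ge\ell/c_p$ and $(T+1)\log\ell\le c_p\ell$. Take any randomized algorithm that makes at most $2\ell$ matrix–vector products in $T$ adaptive batches, sketching passes included. There is a psd $n\times n$ matrix with $\lambda_j\le j^{-p}\lambda_1$ for all $j$ on which, with probability at least $3/4$,*
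$$\sin\angle(\hat v,v)\ge(c_p\ell^{-p})^{T+1}.$$

*Proof.* Let $c$ be the constant of Theorem 2.6 for the empty sketch and $\epsilon=0.1$. Put $d=\lceil2\ell/c\rceil$ and $\sigma=d^{-p}/6$. Take $uu^\top+\sigma W+3\sigma I$ in dimension $d$ and pad it with zeros.

For small $c$, we have $\|W\|\le3$ with probability at least $0.99$. On that event the matrix is psd, $\lambda_1\ge1$, and $\lambda_j\le6\sigma\le j^{-p}$ for $2\le j\le d$.

The products amount to at most $2\ell d\le cd^2$ measurements. Also $\rho\ge\sigma$, so $(T+1)\log(2/\rho)\le cd$ for small $c_p$. Projecting $\hat v$ onto the first $d$ coordinates does not increase its angle to $v$. Apply Theorem 2.6 and average over the ensemble to fix one matrix. ∎

**Remark.** For $\ell=2k-1$, the Nyström approximation satisfies $\mathbb E\|A-\hat A\|\le3\lambda_k+\frac{4e^2}{k}\sum_{j\ge k}\lambda_j$ [FTU23, Corollary 2.3]. For $p>1$, the factor $3\eta/(\lambda_1-\lambda_2)$ of [XL25] is therefore $O(\ell^{-p})$. Corollary 3.3 shows that this order is optimal within its range of $T$, as long as the iteration uses no more products than the sketch. For $p<1$, it rules out a factor $O(1/\ell)$, even with a prefactor polynomial in the dimension.

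## 4 Conclusion

On the spiked Wigner ensemble with a warm start, the value of an oblivious linear sketch as a preconditioner is the single number (2). EPSI with a suitable shift and momentum attains it, and no method with a small further measurement budget improves on it.

The results have three limits. They count access to $A$ and do not charge for solves with $K$. The ranking of sketches is specific to the ensemble (1). The model also excludes a second large sketch chosen after seeing the first, and row sketches of a tall factor of $A$, which are not linear measurements of $A$. We leave the exact rates in those two settings open.

## Appendix A: Proof of Lemma 2.5

We first construct a test matrix that does not depend on the method. The computation follows the usual derivation of a matrix Dyson equation by integration by parts [HT05].

**Lemma A.1.** *For $Y$ and $Y'$ as in Lemma 2.5, there is a matrix $Z=Z(B)$ with $\|Z\|\le C$ such that, outside a rare event,*
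$$\|\Phi_E(G)-D\|+\|ZK-Y'\|+\|\Phi_E(GZ)-\Phi_E(Y)\|\le C\delta .$$

*Proof.* Let $f(s)=(\lambda_*-\sigma\min\{s,2+\delta\})^{-1}$, and define
$$R=f(W),\qquad\bar R=\mathbb E[R\mid B],\qquad Z=Y'\bar R .$$
The function $f$ is bounded and Lipschitz. So $R$ and $\bar R$ are bounded in operator norm and $C$-Lipschitz in Frobenius norm. When $\|W\|<2+\delta$, we have $R=(\lambda_*I-\sigma W)^{-1}$ and $\partial_HR=\sigma RHR$. Below, $O(\delta)$ denotes a matrix of norm at most $C\delta$.

*Concentration.* Let $E'$ be an independent copy of $E$. Let $F(B,E,E')$ be a matrix function that is $C$-Lipschitz in Frobenius norm, and let $\mathcal K$ be a fixed subspace. By (4), $\|\Phi_{\mathcal K}(X)\|\le2\|X\|_F/\sqrt n$. So for unit $p,q$, the number $p^\top\Phi_{\mathcal K}(F)q$ is $(C/n)$-Lipschitz in the underlying standard Gaussians. Concentration and $1/4$-nets of the sphere give
$$\mathbb P\big(\|\Phi_{\mathcal K}(F-\mathbb EF)\|>\delta\big)\le2\cdot81^ne^{-\delta^2n^2/C}.\tag{15}$$

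*The mean resolvent.* By orthogonal invariance, $\mathbb ER=gI$. The semicircle law gives
$$g\to\int\frac{d\mu_{\rm sc}(s)}{1+\sigma^2-\sigma s}=1,$$
uniformly for $\sigma\le1-1/\kappa$. By (15), outside a rare event,
$$\Phi_E(R)=D+O(\delta),\qquad\Phi(R)=I+O(\delta).\tag{16}$$

*The product $ZK$.* Outside a rare event, $R(\lambda_*I-\sigma B)=I+\sigma RE$. Integration by parts in $E$ gives $\mathbb E[RE\mid B]=\sigma\mathbb E[R\Phi_E(R)\mid B]$, up to $\zeta$. With (16) and Markov's inequality, $\bar RK=I+O(\delta)$ outside a rare event. Hence $ZK=Y'+O(\delta)$.

*The product $RZ$.* Put $W'=B+E'$, $R'=f(W')$ and $U=\mathbb E[RY'R']=\mathbb E[RZ]$. The resolvent identity for $R'$ gives
$$\lambda_*U-\sigma\mathbb E[RY'R'W']=Y'+O(\delta).$$
Integrate by parts in $B$ and $E'$. Of these, $R$ depends only on $B$. By (15) and (16),
$$\mathbb E[RY'R'W']=\sigma\mathbb E[RY'R'\Phi(R')]+\sigma\mathbb E[R\,\Phi_B(RY'R')]+O(\delta)=\sigma U+\sigma\Phi_B(U)+O(\delta).$$
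Thus $U-\sigma^2\Phi_B(U)=Y-\sigma^2\Phi_B(Y)+O(\delta)$. By (4), $\sigma^2\Phi_B$ contracts the operator norm by the factor $\bar\sigma^2$, so $U=Y+O(\delta)$. Now (15) gives $\Phi_E(RZ)=\Phi_E(Y)+O(\delta)$ outside a rare event.

*Replacing $R$ by $G$.* On $\mathcal G$,
$$G+vv^\top=(\lambda_1I-\sigma W-uu^\top+vv^\top)^{-1},\qquad(\lambda_1I-\sigma W)^{-1}=R+O(\delta).$$
So $G-R$ is $O(\delta)$ plus a bounded matrix of rank at most three, and $\|G-R\|_1\le C\delta n$. By (4), replacing $R$ by $G$ changes $\Phi_E(R)$ and $\Phi_E(RZ)$ by $O(\delta)$. ∎

**Proof of Lemma 2.5.** Write $\approx$ for equality up to $C\sigma^2(\delta s_t+\sqrt{s_t\psi_t})+\zeta$. We evaluate
$$\Xi=\sigma\,\mathbb E_t\big[e_t^\top Z(W-W_t)x\big]$$
in two ways.

*Integration by parts.* Let $(H_a)$ be an orthonormal basis of $\mathcal L_t^\perp$, and note that $\Phi_{\mathcal L_t^\perp}=\Phi_E-\Psi_t$. By (7) and (8),
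$$\begin{aligned}\Xi&=\frac{2\sigma}{n}\sum_a\mathbb E_t\big[\partial_{H_a}(e_t^\top ZH_ax)\big]\\&\approx\sigma^2\mathbb E_t\big[e_{t-1}^\top(\Phi_E-\Psi_t)(GZ)\,e_{t-1}\big]+\sigma^2\mathbb E_t\big[e_t^\top Z\,(\Phi_E-\Psi_t)(G)\,e_{t-1}\big].\end{aligned}$$
By the second bound in (4) and $\mathbb E_t\|e_t\|^2\le s_t$, the two terms containing $\Psi_t$ are at most $C\sigma^2\psi_t$ and $C\sigma^2\sqrt{s_t\psi_t}$ in absolute value. Both are within the allowed error, since $\psi_t\le2s_t$.

Apply Lemma A.1 to the remaining terms. The difference $e_{t-1}-e_t$ is $\mathcal F_t$-measurable and $\mathbb E_te_t=0$, so
$$\Xi\approx\sigma^2\mathbb E_t[e_{t-1}^\top\Phi_E(Y)e_{t-1}]+\sigma^2\mathbb E_t[e_t^\top ZDe_t].\tag{17}$$

*The eigenvalue equation.* Put $\Delta=uu^\top+\sigma(W_t-B)$, which is $\mathcal F_t$-measurable. Since $Ax=\lambda_1x$,
$$\sigma(W-W_t)x=(\lambda_*I-\sigma B)x-\Delta x+(\lambda_1-\lambda_*)x .$$
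Substituting $x=x_t+e_t$ gives
$$\Xi=\mathbb E_t[e_t^\top Z(\lambda_*I-\sigma B)e_t]-\operatorname{tr}(Z\Delta\Sigma_t)+\mathbb E_t[(\lambda_1-\lambda_*)e_t^\top Ze_t]+\operatorname{Cov}_t(\lambda_1,e_t^\top Zx_t).$$

Orthonormalize the measurements in the order in which they are made. The resulting coordinates of $W_t-B$ are independent $\mathcal N(0,2/n)$ variables, and there are at most $\delta^2n^2$ of them. So outside a rare event, $\|W_t-B\|_F\le2\delta\sqrt n$ and $\|\Delta\|_1\le3\delta n$.

By Lemma 2.4, the trace term is at most $C\delta\sigma^2s_t+\zeta$ in absolute value. The third term obeys the same bound, because $|\lambda_1-\lambda_*|<\delta$ on $\mathcal G$. By Lemma 2.4 and Cauchy–Schwarz, the covariance is at most $C\sigma^2s_t/n+\zeta$ in absolute value. Hence
$$\Xi\approx\mathbb E_t[e_t^\top Z(\lambda_*I-\sigma B)e_t].\tag{18}$$

Comparing (17) and (18) gives
$$\mathbb E_t[e_t^\top ZKe_t]\approx\sigma^2\mathbb E_t[e_{t-1}^\top\Phi_E(Y)e_{t-1}].$$
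Finally, $ZK=Y'+O(\delta)$ outside a rare event and $\mathbb E_t\|e_t\|^2\le C\sigma^2s_t+\zeta$, so we may replace $ZK$ by $Y'$. ∎
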